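# Tree-reweighted bounds as extremal partition functions

Claude

*Autonomous unpublished manuscript*

### Abstract

The tree-reweighted upper bound on the log partition function comes from Jensen's inequality, and it is usually not tight. We show that it is nevertheless the limiting log partition function of models that message passing cannot tell from the given one. Take $M$ independent copies of a pairwise model, and rearrange the entries of each edge potential while preserving all row and column statistics. As $M$ grows, the largest log partition function per copy converges to the *jointly optimal tree-reweighted upper bound*, and the smallest converges to the *optimal negative tree-reweighted lower bound*. The average partition function gives the Bethe approximation. It follows that every upper bound that is computed by message passing, and is subadditive over independent models, is dominated by one tree-reweighted bound with fixed edge weights. The minimal bounds of this kind are in bijection with the points of the spanning tree polytope.

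## 1 Introduction

Guaranteed bounds on the log partition function of a graphical model are often obtained by comparison with trees. Wainwright, Jaakkola and Willsky [1] wrote a model as a convex combination of tree-structured models, and showed how to optimize the resulting upper bound over all such combinations. Liu and Ihler [2] obtained lower bounds by making all weights but one negative. Cosson and Shah [3] bounded the approximation ratio of the upper bound, for non-negative potentials, in terms of the graph.

The variational problem in [1] differs from the Bethe problem only in its edge weights. The Bethe problem has a combinatorial meaning: Vontobel [4] showed that it gives the growth rate of the average partition function of graph covers. This suggests two questions. *What does the tree-reweighted bound count? And is its slack a defect of Jensen's inequality, or is it forced by the information that messages carry?* Graph covers cannot supply the answers. For attractive binary models, no cover has a larger log partition function per copy than the model itself [5].

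We answer both questions by enlarging the family of covers to a family of *rearrangements*. Message passing still cannot distinguish the members of this family. For every graph and every model on it, their normalized log partition functions fill, in the limit, exactly the interval between the bounds of [2] and [1].

The closest tightness result that we know comes from database theory. Abo Khamis, Nakos, Olteanu and Suciu [6] show that entropy inequalities bound the size of a join optimally, up to a query-dependent factor, given upper bounds on norms of simple degree sequences. Our upper extreme is in the same spirit. However, their worst-case instance need only satisfy inequalities, so an algorithm that sees exact degrees may recognize it. We must reproduce every degree exactly, for all values of the potentials at once. We also determine the lower extreme, which has no counterpart in [6]. For constraint satisfaction, Butti and Dalmau [7] related invariance under colour refinement to linear programming relaxations. We use the same notion of invariance to formalize message passing.

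Section 2 defines the bounds and the rearrangements. Section 3 determines the largest, smallest and average partition functions. Section 4 derives the optimality of tree reweighting among message-passing bounds, and Section 5 discusses the scope of the results.

## 2 Notation and set-up

Fix a connected graph $G=(V,E)$ with $N\ge2$ nodes, and orient each edge $e=(s,t)$ arbitrarily. A *model* $\theta$ on an alphabet $\mathcal X$ of size $m\ge2$ consists of real potentials $\theta_s(j)$ and $\theta_{st}(j,k)=\theta_{ts}(k,j)$. Its log partition function is

$$\Phi(\theta)=\log\sum_{\mathbf x\in\mathcal X^V}\exp\Big\{\sum_s\theta_s(x_s)+\sum_{(s,t)\in E}\theta_{st}(x_s,x_t)\Big\}.$$

Two independent models on $G$ form a single model $\theta\oplus\theta'$ on the alphabet $\mathcal X\times\mathcal X'$, obtained by adding their potentials. Thus $\Phi(\theta\oplus\theta')=\Phi(\theta)+\Phi(\theta')$. We write $\theta^{\oplus M}$ for $M$ copies. Throughout, $M\ge 2$, and implied constants depend only on $G$, $m$ and $\theta$.

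### 2.1 Combinations of trees

A *decomposition* of $\theta$ is a finite sum $\theta=\sum_iw_i\theta^i$ with $\sum_iw_i=1$, in which the edge potentials of each $\theta^i$ vanish outside some spanning tree. Its *value* is $\sum_iw_i\Phi(\theta^i)$.

If all weights are non-negative, convexity of $\Phi$ shows that the value is at least $\Phi(\theta)$. Let $U(\theta)$ be the infimum of these values. If exactly one weight is positive, the corresponding $\theta^i$ is a convex combination of $\theta$ and the others, so the value is at most $\Phi(\theta)$. Let $L(\theta)$ be the supremum of these values. These are the optimized bounds of [1] and [2], respectively.

Let $\mathbb C$ be the polytope of *pseudomarginals* $\mathbf T=\{T_s,T_{st}\}$, in which each distribution $T_{st}$ has marginals $T_s$ and $T_t$. Write $H$ for entropy and $I$ for mutual information. For a spanning tree $\mathcal T$, set

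$$H_{\mathcal T}(\mathbf T)=\sum_sH(T_s)-\sum_{e\in\mathcal T}I(T_e),\qquad H_*(\mathbf T)=\min_{\mathcal T}H_{\mathcal T}(\mathbf T).$$

Once $\mathcal T$ is rooted, $H_{\mathcal T}$ is the entropy of the root plus the conditional entropy of each other node given its parent. In particular, it is concave.

Let $\mathbb T(G)$ be the convex hull of the edge indicator vectors of spanning trees. For $\mu\in\mathbb T(G)$, define

$$U_\mu(\theta)=\max_{\mathbf T\in\mathbb C}\Big\{\langle\theta,\mathbf T\rangle+\sum_sH(T_s)-\sum_e\mu_eI(T_e)\Big\}.\tag{1}$$

Theorems 1 and 2 of [1], with the minimax relation stated there, give

$$U(\theta)=\min_{\mu\in\mathbb T(G)}U_\mu(\theta)=\max_{\mathbf T\in\mathbb C}\{\langle\theta,\mathbf T\rangle+H_*(\mathbf T)\}.\tag{2}$$

Setting every $\mu_e=1$ in (1) defines the Bethe approximation $\Phi_{\rm B}(\theta)$.

### 2.2 Types

The *type* of $a\in\mathcal X^M$ is its empirical distribution. The *joint type* of $(a,b)$ is the empirical distribution of the pairs $(a_i,b_i)$. Let $n_P$ count the sequences of type $P$, and let $n_R$ count the pairs of joint type $R$. If $R$ has marginals $P$ and $Q$, put $p_R=n_R/(n_Pn_Q)$. There are at most $K=(M+1)^{m^2}$ joint types, and the standard estimates [8, Chapter 11] give

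$$\log n_P=MH(P)+O(\log M),\qquad K^{-1}e^{-MI(R)}\le p_R\le Ke^{-MI(R)}.\tag{3}$$

Let $\mathbb C_M$ consist of the points of $\mathbb C$ whose entries are multiples of $1/M$. It has at most $K^{|E|}$ elements.

Every $\mathbf T\in\mathbb C$ can be *rounded* to a point of $\mathbb C_M$ at distance $O(1/M)$. To do so, choose types $P_s$ with $MP_s\ge\lfloor MT_s\rfloor$ entrywise. The integer matrix $\lfloor MT_{st}\rfloor$ has row sums at most $MP_s$ and column sums at most $MP_t$. The row and column deficits have the same total, less than $m^2$, so adding a non-negative integer matrix removes them. Applied to one joint distribution whose marginals are already types, this procedure preserves the marginals. Rounding changes each entropy by $O((\log M)/M)$.

### 2.3 Rearrangements

In $\theta^{\oplus M}$, the potential of a pair of states depends only on their joint type. We allow these joint types to be reassigned.

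A *rearrangement* $\tau$ of order $M$ assigns, to each edge $e$ and each pair $a,b\in\mathcal X^M$, a joint type $\tau_e(a,b)$ whose marginals are the types of $a$ and $b$. For each joint type $R$, with marginals $P$ and $Q$, we require that:

- every $a$ of type $P$ has exactly $p_Rn_Q$ partners $b$ with $\tau_e(a,b)=R$;
- every $b$ of type $Q$ has exactly $p_Rn_P$ partners $a$ with $\tau_e(a,b)=R$.

The rearranged model $\theta^\tau$ lives on the same graph $G$. It has alphabet $\mathcal X^M$ and potentials

$$\theta^\tau_s(a)=M\langle\theta_s,\operatorname{type}(a)\rangle,\qquad\theta^\tau_e(a,b)=M\langle\theta_e,\tau_e(a,b)\rangle.$$

Assigning each pair its true joint type gives $\theta^{\oplus M}$. If the coordinates of $b$ are first permuted, by a permutation depending on the edge, we obtain the $M$-fold graph covers.

**Example 1 (Three copies of a binary model).** For $m=2$ and $M=3$, the type classes have sizes $1,3,3,1$. Each edge potential therefore has four blocks of size $3\times3$. Each of these blocks contains two joint types, one of which occupies a permutation matrix. A rearrangement chooses the four permutations independently. This gives $6^4$ choices per edge, of which six come from covers.

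The node types and assigned joint types of a configuration $\mathbf x\in(\mathcal X^M)^V$ form a point of $\mathbb C_M$, which we call its *profile*. If $\nu_\tau(\mathbf T)$ counts the configurations with profile $\mathbf T$, then

$$e^{\Phi(\theta^\tau)}=\sum_{\mathbf T\in\mathbb C_M}\nu_\tau(\mathbf T)\,e^{M\langle\theta,\mathbf T\rangle}.\tag{4}$$

**Lemma 1.** *Let $\tau$ be a rearrangement of order $M$.*

*(a) Prescribe types $P_s$ at all nodes, and compatible joint types $R_e$ on the edges of a forest $F$. Exactly $\prod_sn_{P_s}\prod_{e\in F}p_{R_e}$ configurations meet these conditions. In particular, $\nu_\tau(\mathbf T)\le\exp\{MH_*(\mathbf T)+O(\log M)\}$.*

*(b) We have $M L(\theta)\le\Phi(\theta^\tau)\le M U(\theta)$.*

*Proof.* For (a), root each component of $F$ and choose states outward from the roots. A child $t$ reached through edge $e$ has $p_{R_e}n_{P_t}$ possible states. The bound on $\nu_\tau$ follows by applying this count and (3) to each spanning tree.

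If $\theta^i$ is supported on a tree, (a) shows that $\Phi((\theta^i)^\tau)$ does not depend on $\tau$. It therefore equals $M\Phi(\theta^i)$. The map $\theta\mapsto\theta^\tau$ is linear, so every decomposition of $\theta$ gives a decomposition of $\theta^\tau$ with the same weights and $M$ times the value. This proves (b). $\square$

## 3 Extremal rearrangements

We now show that both inequalities in Lemma 1(b) are asymptotically attained.

### 3.1 Rearrangements on a circle

Both constructions place the states on the circle $\mathbb R/\mathbb Z$, where $\|z\|$ denotes distance to zero. The circle is useful because a sum of $N$ short steps lies in an arc only $N$ times as long as the longest step. Closeness along a path thus forces closeness of its ends, at no exponential cost.

Fix a map $u:\mathcal X^M\to\mathbb R/\mathbb Z$ that sends the sequences of each type $P$ bijectively onto the multiples of $1/n_P$. A *block* is a triple $(e,P,Q)$ consisting of an edge and two types. For each block, put $g=\gcd(n_P,n_Q)$ and divide the circle into the $g$ *cells*

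$$\Big[\frac{i-1/2}{g},\frac{i+1/2}{g}\Big),\qquad i=0,\dots,g-1.$$

**Lemma 2.** *For each joint type $R$ with marginals $P,Q$, the number $gp_R$ is a positive integer. In every block, distribute the cells in any way that gives $gp_R$ of them to each $R$. Let $\tau_e(a,b)$ be the joint type of the cell containing $u(b)-u(a)$, in the block determined by $e$ and the types of $a,b$. Then $\tau$ is a rearrangement.*

*Proof.* By symmetry under coordinate permutations, $n_R$ is divisible by both $n_P$ and $n_Q$. It is therefore divisible by $n_Pn_Q/g$, which proves integrality. The numbers $gp_R$ sum to $g$.

For fixed $a$, the $n_Q$ points $u(b)-u(a)$ are equally spaced, so each cell contains exactly $n_Q/g$ of them. Hence $R$ occurs $p_Rn_Q$ times in that row. The same argument applies to columns. $\square$

For a configuration $\mathbf x$ and an edge $e=(s,t)$, write $z_e=u(x_t)-u(x_s)$. The signed sum of the $z_e$ around any cycle is zero.

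### 3.2 The largest partition function

**Theorem 1 (The upper bound is attained).**

*(a) For every model $\theta$,*

$$MU(\theta)-O(\log M)\le\max_\tau\Phi(\theta^\tau)\le MU(\theta),$$

*where $\tau$ ranges over rearrangements of order $M$.*

*(b) There are rearrangements $\tau_M$ of order $M$, depending only on $G$ and $m$, such that $\Phi(\theta^{\tau_M})/M\to U(\theta)$ for every $\theta$.*

*(c) The profile of a sample from the Gibbs distribution of $\theta^{\tau_M}$ converges in probability to the set of maximizers in (2).*

**Remarks:** (1) Part (b) says that $U$ is a limit of normalized log partition functions of exponential families on $G$ itself. No choice of edge weights enters their definition.

(2) Suppose that an optimal $\mu$ has a unique maximizer $\widehat{\mathbf T}$ in (1), as it does when all $\mu_e>0$ [1]. Every maximizer in (2) also maximizes (1) for this $\mu$, so the limit in (c) is $\widehat{\mathbf T}$. The optimal pseudomarginals are then limits of true expected sufficient statistics, even if no distribution on $\mathcal X^V$ has them as marginals.

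*Proof of Theorem 1:* To *plant* a profile $\mathbf T\in\mathbb C_M$, write $p_e=p_{T_e}$. In each block $(e,T_s,T_t)$, give $T_e$ the $gp_e$ cells whose centres are nearest to zero. We claim that, however the other cells are distributed,

$$\log\nu_\tau(\mathbf T)\ge MH_*(\mathbf T)-O(\log M).\tag{5}$$

The $k$ cells nearest to zero cover the open arc of radius $k/(2g)$ if $k$ is odd, and of radius $(k-1)/(2g)$ if $k$ is even. In both cases the radius is at least $k/(4g)$. So a configuration with node types $T_s$ has profile $\mathbf T$ whenever $\|z_e\|<p_e/4$ for all $e$.

Choose a spanning tree $\mathcal T$ minimizing $\prod_{f\in\mathcal T}p_f$. By edge exchange, $p_f\le p_e$ whenever $f$ lies on the path in $\mathcal T$ between the ends of $e$.

Through $u$, the configurations with node types $T_s$ form an abelian group of order $\prod_sn_{T_s}$, and each $z_e$ is a homomorphism on this group. We apply Dirichlet's pigeonhole argument. For each $f\in\mathcal T$, cut the circle into $\lceil4N/p_f\rceil\le5N/p_f$ equal half-open arcs. Some set of at least

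$$(5N)^{-(N-1)}\prod_sn_{T_s}\prod_{f\in\mathcal T}p_f\tag{6}$$

group elements has each $z_f$ confined to a single arc. Subtract one member of this set from all of its members. The resulting configurations satisfy $\|z_f\|<p_f/(4N)$ on the tree. Summing along tree paths gives $\|z_e\|<p_e/4$ on every edge of $G$. Thus (6) is a lower bound on $\nu_\tau(\mathbf T)$, and (3) gives (5).

For (a), round a maximizer in (2) to $\mathbb C_M$ and plant it. Equations (4) and (5) give the lower bound, and Lemma 1(b) gives the upper bound.

For (b), choose a dense sequence $\mathbf T^1,\mathbf T^2,\dots$ in $\mathbb C$ such that $T^i_s\ne T^j_s$ for every node $s$ and all $i\ne j$. This is possible because $T_s$ is a non-constant affine function on $\mathbb C$, so its level sets are nowhere dense. For each $M$, round the sequence to $\mathbb C_M$. Take the longest initial segment whose members still have distinct types at every node. These profiles use distinct blocks, so all of them can be planted in one rearrangement $\tau_M$.

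The length of the segment tends to infinity. Hence, for each $i$ and every $\theta$,

$$\liminf_{M\to\infty}\Phi(\theta^{\tau_M})/M\ge\langle\theta,\mathbf T^i\rangle+H_*(\mathbf T^i).$$

By continuity, the supremum of the right side over $i$ is $U(\theta)$. Together with Lemma 1(b), this proves (b).

For (c), Lemma 1(a) and part (b) bound the Gibbs probability of a profile $\mathbf T$ by

$$\exp\big\{-M\big[U(\theta)-\langle\theta,\mathbf T\rangle-H_*(\mathbf T)\big]+o(M)\big\},$$

uniformly in $\mathbf T$. Outside any open neighbourhood of the maximizers, the bracket is bounded below by a positive constant. There are only polynomially many profiles, so their total probability there tends to zero. $\square$

### 3.3 The smallest partition function

**Theorem 2 (The lower bound is attained).** *For every model $\theta$,*

$$ML(\theta)\le\min_\tau\Phi(\theta^\tau)\le ML(\theta)+O\big(\sqrt{M\log M}\big).$$

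**Remark:** Theorem 1(a) required one profile to be abundant. Here all profiles must be controlled at once. We arrange that the edges with unusually high potential always form a forest. We also arrange that any edge closing a cycle in this forest has unusually low potential.

The amount that such an edge loses is measured by a distortion-rate function. For distributions $P,Q$ and $r\ge0$, define

$$D_e(P,Q,r)=\min\{\langle\theta_e,S\rangle: S\text{ has marginals }P,Q,\ \ I(S)\le r\}.$$

We first relate $D_e$ to decompositions by a Lagrangian calculation, whose stationary conditions have the form found in [2].

**Lemma 3.** *Let $\mathbf T$ be consistent marginals on the nodes and edges of a spanning tree $\mathcal T$. For $e\notin\mathcal T$, let $r_e$ be the least value of $I(T_f)$ on the tree path between the ends of $e$. Then*

$$\sum_s\langle\theta_s,T_s\rangle+\sum_{e\in\mathcal T}\langle\theta_e,T_e\rangle+\sum_{e=(s,t)\notin\mathcal T}D_e(T_s,T_t,r_e)+H_{\mathcal T}(\mathbf T)\le L(\theta).\tag{7}$$

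*Proof.* By compactness, $D_e$ is lower semicontinuous, and hence so is the left side of (7). After mixing with uniform marginals and passing to a limit, it suffices to treat strictly positive $\mathbf T$.

Fix $\varepsilon>0$ and an edge $e=(s,t)\notin\mathcal T$. With the marginals $T_s,T_t$ fixed, $I(S)$ is convex in $S$. The minimax theorem [9] therefore gives $\lambda_e>0$ such that

$$\min_S\{\langle\theta_e,S\rangle+\lambda_e(I(S)-r_e)\}\ge D_e(T_s,T_t,r_e)-\varepsilon.\tag{8}$$

Extend $\mathbf T$ to $e$ by letting $T_e$ be the minimizer. It is strictly positive, since otherwise $I$ would have derivative $-\infty$ in the direction of $T_s\otimes T_t$. Stationarity then says that

$$\theta_e(j,k)+\lambda_e\log\frac{T_e(j,k)}{T_s(j)T_t(k)}\tag{9}$$

is a function of $j$ plus a function of $k$.

Form a tree $\mathcal T_e$ from $\mathcal T$ by adding $e$ and deleting a path edge that attains $r_e$. Consider the Markov distribution on $\mathcal T_e$ with marginals $\mathbf T$. By (9), its logarithm can be represented by a model $\theta^e$, supported on $\mathcal T_e$, whose potential on $e$ is $-\theta_e/\lambda_e$. We have

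$$\Phi(\theta^e)=0,\qquad\langle\theta^e,\mathbf T\rangle=-H_{\mathcal T_e}(\mathbf T)=-H_{\mathcal T}(\mathbf T)+I(T_e)-r_e.$$

With sums running over $e\notin\mathcal T$, put $w_0=1+\sum\lambda_e$ and $\theta^0=(\theta+\sum\lambda_e\theta^e)/w_0$. The model $\theta^0$ is supported on $\mathcal T$, so $\theta=w_0\theta^0-\sum\lambda_e\theta^e$ is a decomposition with exactly one positive weight. By the Gibbs variational inequality, its value satisfies

$$w_0\Phi(\theta^0)\ge w_0\big(\langle\theta^0,\mathbf T\rangle+H_{\mathcal T}(\mathbf T)\big)=\langle\theta,\mathbf T\rangle+H_{\mathcal T}(\mathbf T)+\sum\lambda_e(I(T_e)-r_e).$$

By (8), this is at least the left side of (7) minus $|E|\varepsilon$. Let $\varepsilon\to0$. $\square$

*Proof of Theorem 2:* The first inequality is Lemma 1(b). We construct a rearrangement that satisfies the second.

*The construction.* Number the edges $1,\dots,|E|$, and give the $i$th edge the offset $\alpha_e=2^{-i}$. Let $\Gamma\subset\mathbb R/\mathbb Z$ be the group of multiples of $2^{-|E|}$. A signed sum of offsets over a non-empty set of edges is a non-zero element of $\Gamma$, because it is an odd multiple of its smallest term. Put

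$$\eta=\frac{2^{-|E|}}{2N},\qquad\gamma=\sqrt{\frac{\log M}{M}}.$$

In a block $(e,P,Q)$, call $\langle\theta_e,S\rangle$ the *score* of a joint distribution $S$, and let $\beta$ be the score of $P\otimes Q$. If $S$ has marginals $P,Q$, Pinsker's inequality [8] gives

$$|\langle\theta_e,S\rangle-\beta|\le C_0\sqrt{I(S)},\qquad C_0=\sqrt2\,\|\theta\|_\infty.\tag{10}$$

Call a joint type $R$ *high* if its score exceeds $\beta$ and $p_R\le\eta/K$. Call all other joint types *ordinary*. If $p_R>\eta/K$, then (3) gives $I(R)=O(\gamma^2)$. By (10), it follows that

$$\text{every ordinary type has score at most }\beta+O(\gamma).\tag{11}$$

Distribute the cells in two stages. First, starting from the cell containing $\alpha_e$, give consecutive cells to the high types in increasing order of $p_R$. A high type $R$ and its predecessors fill an arc of length at most $Kp_R$. Therefore

$$\text{if }e\text{ receives a high type }R,\text{ then }\|z_e-\alpha_e\|\le Kp_R\le\eta.\tag{12}$$

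Second, rank the remaining cells by increasing distance from $\Gamma$, and give them to the ordinary types in increasing order of score. Lemma 2 turns these choices into a rearrangement $\tau$.

*Ordinary cells near $\Gamma$ have low score.* We claim that, uniformly over blocks and over $r\ge0$,

$$\text{an ordinary cell within }NK^2e^{-Mr}\text{ of }\Gamma\text{ has score at most }D_e(P,Q,r)+O(\gamma).\tag{13}$$

Let $S$ attain $D=D_e(P,Q,r)$, and put $\rho=I(S)\le r$. Every joint type occupies at least one cell. Rounding $S$ and using (3) therefore gives $1/g\le M^{O(1)}e^{-M\rho}$. At most $|\Gamma|(2dg+2)$ cells lie within distance $d$ of $\Gamma$. Taking $d=NK^2e^{-Mr}$, we find that the cell in (13) has rank at most

$$gM^{C_1}e^{-M\rho}\tag{14}$$

for a constant $C_1$.

By (3), there is also a constant $C_2$ such that any $S'$ with marginals $P,Q$ rounds to a joint type $R$ with $p_R\ge M^{-C_2}e^{-MI(S')}$. Put $\delta=(C_1+C_2)\gamma^2$.

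If $\rho\le\delta$, then $D\ge\beta-O(\gamma)$ by (10), and (13) follows from (11). Otherwise, set

$$S'=(1-\delta/\rho)\,S+(\delta/\rho)\,P\otimes Q.$$

Convexity gives $I(S')\le\rho-\delta$. By (10), the score of $S'$ is at most $D+C_0\delta/\sqrt\rho\le D+O(\gamma)$. So $S'$ rounds to a joint type $R$ of score at most $D+O(\gamma)$, and its number of cells $gp_R$ is at least (14).

If $R$ is ordinary, its last cell has rank at least $gp_R$. Our cell comes no later, so its score is at most that of $R$. If $R$ is high, its score exceeds $\beta$, so $\beta\le D+O(\gamma)$ and (11) applies. This proves (13).

*Summing over configurations.* In any configuration, the edges with high types form a forest $F$. Indeed, on a cycle of such edges, (12) would place a signed sum of offsets within $N\eta<2^{-|E|}$ of zero. This is impossible for a non-zero element of $\Gamma$.

Group the configurations by their node types, by $F$, and by the joint types on $F$. There are $M^{O(1)}$ groups. Fix one, and denote its types by $T_s$ and $T_f$. Extend $F$ to a spanning tree $\mathcal T$, setting $T_{st}=T_s\otimes T_t$ on the added edges. By Lemma 1(a) and (3), the group has at most $\exp\{MH_{\mathcal T}(\mathbf T)+O(\log M)\}$ members.

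Consider any member of the group. An edge $e\in\mathcal T\setminus F$ has score at most $\langle\theta_e,T_e\rangle+O(\gamma)$, by (11).

Now let $e=(s,t)\notin\mathcal T$, and define $r_e$ as in Lemma 3. If $r_e>0$, the whole tree path from $s$ to $t$ lies in $F$. Summing (12) along this path and using (3) shows that $z_e$ is within $NK^2e^{-Mr_e}$ of $\Gamma$. The same conclusion is trivial if $r_e=0$. Since $e\notin F$, its type is ordinary, and (13) bounds its score by $D_e(T_s,T_t,r_e)+O(\gamma)$.

The logarithm of the total weight of the group is therefore at most $M$ times the left side of (7), plus $O(M\gamma)$. Applying Lemma 3 and summing over the groups gives $\Phi(\theta^\tau)\le ML(\theta)+O(M\gamma)$. $\square$

### 3.4 Between the extremes

The first part of the next statement is Vontobel's calculation [4], carried over to the larger family.

**Proposition 1.** *(a) If $\tau$ is a uniformly random rearrangement of order $M$, then $\frac1M\log\mathbb E\,e^{\Phi(\theta^\tau)}\to\Phi_{\rm B}(\theta)$.*

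*(b) The set of all limits of $\Phi(\theta^\tau)/M$, along sequences of rearrangements whose order $M$ tends to infinity, is exactly $[L(\theta),U(\theta)]$.*

*Proof.* The $\tau_e$ are independent, and the law of each is invariant under permutations of its columns within a type class. Hence $\tau_e(a,b)$ takes each compatible value $R$ with probability $p_R$. It follows that $\mathbb E\,\nu_\tau(\mathbf T)=\prod_sn_{T_s}\prod_{e\in E}p_{T_e}$. Equations (3) and (4), with rounding, now give (a).

For (b), let $\tau$ and $\tau'$ have orders $M$ and $M'$, and put

$$\tau''_e\big((a,a'),(b,b')\big)=\frac{M\tau_e(a,b)+M'\tau'_e(a',b')}{M+M'}.$$

The row and column counts of $\tau''$ are the same as when $\tau$ and $\tau'$ assign the true joint types. So $\tau''$ is a rearrangement, and $\theta^{\tau''}=\theta^\tau\oplus\theta^{\tau'}$. Combining the constructions of Theorems 1 and 2 in any limiting proportion gives every point of the interval. Lemma 1(b) excludes all other points. $\square$

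**Example 2 (A single cycle).** Take spins in $\{-1,+1\}$ on a cycle of length four, with edge potentials $Jx_sx_t$ and no node potentials. By symmetry and convexity, the optimal weights are $\mu_e=3/4$, and

$$\Phi=4\log2+\log(\cosh^4J+\sinh^4J),\qquad U=4\log2+3\log\cosh(4J/3).$$

At $J=1/2$, these values are about $3.298$ and $3.395$. No graph cover exceeds the first value per copy [5], whereas rearrangements approach the second. On the circle, making three pairs of neighbours close makes the fourth pair close as well. A configuration thus collects the potential of four edges while paying the mutual information of three.

## 4 Optimality among message-passing bounds

To compare different bounds, we record everything that messages can learn about a model. Define the *colour* of state $j$ at node $s$ recursively by $c^0_s(j)=\theta_s(j)$ and

$$c^{n+1}_s(j)=\Big(c^n_s(j),\ \big(\{\!\{(\theta_{st}(j,k),c^n_t(k)):k\in\mathcal X\}\!\}\big)_{t\sim s}\Big),$$

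where double braces denote a multiset. This is colour refinement applied to the states. Two models are *indistinguishable* if, for every $s$ and $n$, they have the same multiset of colours $c^n_s(j)$. A real function of models is *local* if it agrees on indistinguishable models.

Consider an algorithm that stores data for each state and updates it through symmetric functions of neighbouring states, starting from uniform data. By induction, everything it stores is determined by colours, so any symmetric summary of its output is local. This covers sum-product, max-product, mean field and reweighted updates, with any schedule on the nodes and edges and any number of rounds. The algorithm may also know all of $G$ and make global computations with its summaries. For example, it may find maximum weight spanning trees for the current mutual informations, as in Algorithm 1 of [1].

Call a real function $B$, defined on the models on $G$ over all finite alphabets, *admissible* if it is local and satisfies

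$$B(\theta)\ge\Phi(\theta),\qquad B(\theta\oplus\theta')\le B(\theta)+B(\theta').$$

The last condition says that nothing is lost by treating two independent models together.

**Theorem 3 (Characterization of tree reweighting).**

*(a) Every local upper bound $B$ on $\Phi$ satisfies $B(\theta^{\oplus M})\ge MU(\theta)-O(\log M)$. Every local lower bound $B$ satisfies $B(\theta^{\oplus M})\le ML(\theta)+O(\sqrt{M\log M})$.*

*(b) For every admissible $B$, there is a single $\mu\in\mathbb T(G)$ such that $U_\mu(\theta)\le B(\theta)$ for all $\theta$.*

*(c) The map $\mu\mapsto U_\mu$ is a bijection from $\mathbb T(G)$ onto the admissible bounds that are minimal in the pointwise order.*

**Remarks:** (1) The definition of admissibility mentions neither trees nor convexity nor entropy. The spanning tree polytope appears only in the conclusion.

(2) Some condition beyond locality is needed in (b). If each node potential takes distinct values on all states, the colours determine the entire model. The function equal to $\Phi$ on such models, and to $U$ on the rest, is a local upper bound. Part (a) shows that even this function loses its advantage per copy as the number of copies grows.

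*Proof of Theorem 3:* (a) By induction on $n$, the colour $c_s^n(a)$ in $\theta^\tau$ is a function of the type of $a$, and this function does not depend on $\tau$. The induction step follows from the prescribed row and column counts. So every $\theta^\tau$ is indistinguishable from $\theta^{\oplus M}$, and $B(\theta^{\oplus M})=B(\theta^\tau)$. Now apply Theorems 1 and 2.

*Each $U_\mu$ is admissible.* It is an upper bound by (2). The entropy term in (1) is an average of the $H_{\mathcal T}$, and thus a non-negative combination of entropies and conditional entropies. Taking products of pseudomarginals gives $U_\mu(\theta\oplus\theta')\ge U_\mu(\theta)+U_\mu(\theta')$. Projecting onto the two factors, and using subadditivity of conditional entropy, gives the reverse inequality. Hence $U_\mu$ is additive.

For locality we average over colour classes, as in lifted variational inference [10, 11]. Let $\theta$ and $\theta'$ be indistinguishable. Choose $n$ so large that, at every node, $c^{n+1}$ induces the same partition as $c^n$ on the states of both models together. Classify states by $c_s^n(j)$, and classify pairs by $(c_s^n(j),\theta_{st}(j,k),c_t^n(k))$. Corresponding state classes have equal sizes in the two models. Moreover, if a pair class $\mathcal E$ has state class $\mathcal A$ at $s$, then every state of $\mathcal A$ lies in the same number $d_s(\mathcal E)$ of its pairs, in both models.

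Given pseudomarginals $\mathbf T$ for $\theta$, define $\mathbf T'$ for $\theta'$ by spreading the mass of each class uniformly over the corresponding class. The regularity just noted shows that $\mathbf T'\in\mathbb C$. Also $\langle\theta',\mathbf T'\rangle=\langle\theta,\mathbf T\rangle$ and $H(T'_s)\ge H(T_s)$. Regard the classes $\mathcal A$ of $x_s$ and $\mathcal E$ of $(x_s,x_t)$ as random variables. Then

$$H_{\mathbf T}(x_t\mid x_s)\le H(\mathcal E\mid\mathcal A)+\mathbb E\log d_s(\mathcal E)=H_{\mathbf T'}(x_t\mid x_s).$$

So no $H_{\mathcal T}$ decreases, and $U_\mu(\theta')\ge U_\mu(\theta)$. Exchanging the two models gives equality.

(b) Subadditivity and (a) give $MB(\theta)\ge MU(\theta)-O(\log M)$, so $B\ge U$. Take models $\theta^1,\dots,\theta^k$ and positive integers $n_1,\dots,n_k$. Let $\Theta$ consist of $n_i$ independent copies of each $\theta^i$. Then

$$\sum_in_iB(\theta^i)\ge B(\Theta)\ge U(\Theta)=\min_{\mu\in\mathbb T(G)}\sum_in_iU_\mu(\theta^i).$$

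By scaling and continuity, every probability vector $w$ satisfies

$$\min_{\mu\in\mathbb T(G)}\sum_iw_i\big[U_\mu(\theta^i)-B(\theta^i)\big]\le0.$$

The sum is linear in $w$, and it is convex and continuous in $\mu$. The minimax theorem [9] therefore gives one $\mu$ with $U_\mu(\theta^i)\le B(\theta^i)$ for all $i$. Thus the closed sets $\{\mu:U_\mu(\theta)\le B(\theta)\}$ have the finite intersection property. Since $\mathbb T(G)$ is compact, they have a common point.

(c) Take spins in $\{-1,+1\}$, with potential $x_sx_t$ on one edge $e$ and zero potentials elsewhere. By concavity and spin-flip symmetry, (1) has a maximizer with uniform node marginals. This gives

$$U_\mu(\theta)=N\log2+\mu_e\log\cosh(1/\mu_e),$$

where the last term equals $1$ at $\mu_e=0$. The right side is strictly decreasing in $\mu_e$. Hence $U_{\mu'}\le U_\mu$ forces $\mu'_e\ge\mu_e$ on every edge. Both vectors sum to $N-1$, so $\mu'=\mu$.

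The $U_\mu$ are therefore admissible and pairwise incomparable. By (b), every admissible bound lies above one of them. They are exactly the minimal admissible bounds. $\square$

## 5 Conclusions

The negative tree-reweighted bound, the Bethe approximation and the tree-reweighted bound are the growth rates of the smallest, the average and the largest partition function in one family of indistinguishable models. The slack in the bound of [1] thus measures what messages cannot know. Any subadditive upper bound that beats $U$ on even one model must use information that colour refinement discards, such as products of potential matrices around cycles or the spectra of those matrices.

Our results concern pairwise models with finite potentials, and the rearranged alphabets grow exponentially with $M$. They leave room for better bounds designed for one fixed alphabet. We have not determined whether the error terms in Theorems 1 and 2 have the right order. Nor have we determined the extremes when messages are indexed by the joint states of several nodes, as they are in hypertree and Kikuchi methods.
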